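\documentclass[a4paper,12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\head}[1]{\par\medskip{\em #1:}}

\begin{document}

\title{An elementary convergence proof for the sparse possibilistic c-means algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the whole sequence of iterates of the sparse possibilistic c-means (SPCM) algorithm converges to a single stationary point of its cost function, restricted to the final active set. This is the main theorem of Koutroumbas, Xenaki and Rontogiannis, obtained here without their proviso on the position of the limit. The key step shows that the stationary points are countable, by computing the constant term of one determinant. Neither the {\L}ojasiewicz inequality nor Ax's transcendence theorem is used. The same proof covers the possibilistic c-means (PCM) algorithm with exponential weights. For both algorithms, an example shows that the limit need not be a local minimum.
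\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} clustering algorithms describe each cluster by a single vector, its {\it representative}, and alternate between weighting the data points and moving each representative to a weighted mean. In hard and fuzzy clustering, the weights of a data point sum to one over the clusters. Possibilistic clustering drops this constraint, so that each representative searches for a dense region on its own. The possibilistic c-means algorithm of Krishnapuram and Keller \cite{KK96}, denoted by PCM$_2$, performs alternating minimization of
\begin{equation}
J_{PCM_2}(U,\Theta)=\sum_{j=1}^m\sum_{i=1}^N\left[u_{ij}\|\bx_i-\bt_j\|^2+\gamma_j(u_{ij}\ln u_{ij}-u_{ij})\right].
\end{equation}
Here $\bx_1,\ldots,\bx_N\in\RR^l$ form the data set $X$, $\bt_1,\ldots,\bt_m$ are the representatives, $u_{ij}\geq0$ is the {\it degree of compatibility} of $\bx_i$ with $\bt_j$, and the $\gamma_j>0$ are fixed. The sparse possibilistic c-means (SPCM) algorithm \cite{XKR16} adds a penalty that makes $u_{ij}$ jump to zero once $\bx_i$ is far enough from $\bt_j$.

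Descent arguments show that the limit points of such iterations are stationary (see \cite{ZCY13} for PCM$_2$). The difficult part is to show that there is only one limit point. For PCM$_2$, whose update is the Gaussian mean shift, two routes are known. The first, due to Yamasaki and Tanaka \cite{YT20}, \cite{YT24}, rests on the {\L}ojasiewicz gradient inequality. The second deduces convergence from the finiteness of the set of stationary points \cite{LHW07}. This finiteness was recently proved by Wang \cite{Wang26}, and extended in \cite{AR26}, \cite{Oku26}, by combining real-analytic curve selection with Ax's functional transcendence theorem \cite{Ax71}. Thus each route relies on a substantial outside theorem. Moreover, these results have smoothness hypotheses, and as stated they do not cover the discontinuous weights of SPCM.

The convergence of SPCM was studied by Koutroumbas, Xenaki and Rontogiannis \cite{KXR15}. Their main result, \cite[Theorem~2]{KXR15}, asserts that the iterates converge to a stationary point associated with some set of active data points, provided that the limit is strictly out of reach of the remaining points. The present work proves this theorem for all data sets and all admissible parameters, and removes the proviso. In \cite{KXR15} the limit is also described as a local minimum. That further claim is false in general, as Proposition~A1 in the Appendix shows.

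The proof is a shortcut through the second route. It borrows Wang's observation that, at a stationary point, the logarithms of the weights lie in the field generated by the weights. The simplification is that convergence only requires the stationary points to be {\it countable}, and countability has a direct half-page proof. Beyond calculus and basic field theory, the only result quoted is the classical Newton--Puiseux theorem. The discontinuity of the weights is then handled by one identity.

Section II recalls the SPCM algorithm and Section III proves its convergence. Section IV treats PCM$_2$ and Section V contains concluding comments. The Appendix gives two examples that mark the limits of the theorem; the proof does not depend on them.

\section{The Sparse PCM (SPCM) algorithm}

The cost function of SPCM is $J_{SPCM}=J_{PCM_2}+\lambda\sum_{i,j}u_{ij}^p$, with $\lambda>0$ and $0<p<1$. Both the cost and the updates separate over the clusters, so it suffices to study one cluster. Omitting the index $j$, its cost is
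\begin{equation}
J(\bu,\bt)=\sum_{i=1}^N h_{d_i}(u_i),\qquad h_d(u)=ud+\gamma(u\ln u-u)+\lambda u^p,
\end{equation}
where $d_i=\|\bx_i-\bt\|^2$ and $h_d(0)=0$.

\subsection{Initialization in SPCM}
In \cite{XKR16}, \cite{KXR15}, the initial representatives come from a run of fuzzy c-means (FCM). Each $\gamma_j$ is the mean of the squared distances from the data to the $j$th representative, weighted by the FCM memberships, and
\begin{equation}\label{lambda}
\lambda=\frac{K\min_j\gamma_j}{p(1-p)e^{2-p}},
\end{equation}
with the default values $p=0.5$ and $K=0.9$. The proof below does not depend on these choices.

\subsection{Updating of $\bt$ and $u_i$'s in SPCM}
Let $f_d(u)=h_d'(u)=d+\gamma\ln u+\lambda pu^{p-1}$, and set
\begin{equation}\label{R}
u^{min}=\left(\frac{\lambda(1-p)}{\gamma}\right)^{\frac1{1-p}},\qquad
R^2=\frac{\gamma}{1-p}\left(-\ln\frac{\lambda(1-p)}{\gamma}-p\right).
\end{equation}
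As in \cite{KXR15}, the parameters are assumed to give $R^2>0$. A point at squared distance $d$ from $\bt$ receives the weight
\begin{equation}
w(d)=\begin{cases}\text{the largest root of }f_d,& d\leq R^2,\\ 0,& d>R^2.\end{cases}
\end{equation}
The two updates are
\begin{equation}
F(\bt)=\big(w(\|\bx_i-\bt\|^2)\big)_{i=1}^N,\qquad G(\bu)=\frac{\sum_i u_i\bx_i}{\sum_i u_i}.
\end{equation}

\subsection{The SPCM algorithm}
SPCM iterates the operator $T(\bu,\bt)=(F(\bt),G(F(\bt)))$, that is,
\begin{equation}
\bu^{(t+1)}=F(\bt^{(t)}),\qquad \bt^{(t+1)}=G(\bu^{(t+1)}),\qquad t=0,1,\ldots
\end{equation}
The value of $\bu^{(0)}$ plays no role. The {\it active set} at time $t$ is $A_t=\{i:\|\bx_i-\bt^{(t)}\|\leq R\}$.

\section{Convergence proof of the SPCM}

We assume that $A_0\neq\emptyset$ ({\it Assumption 1}), since otherwise $\bt^{(1)}$ is undefined. The same is required in \cite{KXR15}.

A nonempty $A\subseteq\{1,\ldots,N\}$ is called {\it valid} if the closed set
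$$I_A=\{\bt:\|\bx_i-\bt\|\leq R\text{ for all }i\in A\}$$
is nonempty. For $\bt\in I_A$, let $F_A(\bt)$ be $F(\bt)$ with its entries outside $A$ replaced by zero. The {\it solution set} of $A$ is
\begin{equation}
S_A=\{(\bu,\bt):\ \bt\in I_A,\ \bu=F_A(\bt),\ \bt=G(\bu)\}.
\end{equation}
At its points, the derivatives of $J$ with respect to $\bt$ and to $u_i$, $i\in A$, vanish, and each such $u_i$ is the largest root of its equation. These are the sets $S_q$ of \cite{KXR15}, with the inactive entries written as zeros.

The theorem will follow from four facts.
\begin{itemize}
\item (A) The iterates are well defined and bounded, and $\bt^{(t+1)}-\bt^{(t)}\to\mathbf 0$.
\item (B) Each $S_A$ is countable (possibly finite or empty).
\item (C) The sequence $\bt^{(t)}$ converges.
\item (D) The active set is eventually constant.
\end{itemize}

\subsection{Proof of item (A)}
This is the usual descent argument for alternating minimization and mean shift (cf.\ \cite{XKR16}, \cite{YT24}, \cite{CM02}).

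\head{Lemma 1} On $[0,R^2]$, the function $w$ is continuous and $w(d)\geq w(R^2)=u^{min}$. For every $d\geq0$, $w(d)$ minimizes $h_d$ over $[0,\infty)$.

\head{Proof} Substitution from eq.~\eqref{R} gives $f_d(u^{min})=h_d(u^{min})/u^{min}=d-R^2$, and
\begin{equation}\label{slope}
uf_d'(u)=\gamma-\lambda p(1-p)u^{p-1}\geq(1-p)\gamma\qquad\text{for }u\geq u^{min}.
\end{equation}
Hence $f_0$ is an increasing homeomorphism of $[u^{min},\infty)$ onto $[-R^2,\infty)$, and $w(d)=f_0^{-1}(-d)$ for $d\leq R^2$. This proves the first claim.

The derivative of $h_d(u)/u$ is $(\gamma-\lambda(1-p)u^{p-1})/u$, which is negative before $u^{min}$ and positive after it. Therefore $h_d(u)\geq u(d-R^2)$ for all $u\geq0$. If $d>R^2$, it follows that $0$ is the minimizer. If $d\leq R^2$, it follows that $h_d\geq h_d(u^{min})$ on $[0,u^{min}]$, while on $[u^{min},\infty)$ the function $h_d$ is convex and stationary at $w(d)$. Q.E.D.

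\head{Lemma 2} Every $A_t$ is nonempty, $\bt^{(t)}$ lies in the convex hull of $X$ for $t\geq1$, and $\bt^{(t+1)}-\bt^{(t)}\to\mathbf 0$.

\head{Proof} Suppose that $A_t\neq\emptyset$ and write $\bu=\bu^{(t+1)}$. Then $\sum_iu_i\geq u^{min}$. The weighted mean $\bt^{(t+1)}$ lies in the convex hull of $X$ and satisfies
\begin{equation}\label{mean}
\sum_iu_i\|\bx_i-\bt^{(t)}\|^2=\sum_iu_i\|\bx_i-\bt^{(t+1)}\|^2+\|\bt^{(t+1)}-\bt^{(t)}\|^2\sum_iu_i.
\end{equation}
The left side is at most $R^2\sum_iu_i$, so some $\bx_i$ is within distance $R$ of $\bt^{(t+1)}$. By induction, every $A_t$ is nonempty. For $t\geq1$, Lemma~1 and eq.~\eqref{mean} give
$$J(\bu^{(t)},\bt^{(t)})\geq J(\bu^{(t+1)},\bt^{(t)})\geq J(\bu^{(t+1)},\bt^{(t+1)})+u^{min}\|\bt^{(t+1)}-\bt^{(t)}\|^2.$$
Since $J\geq-\gamma N$, the steps tend to zero. Q.E.D.

\subsection{Proof of item (B)}
A {\it Puiseux series} is a formal series $\sum_{k\geq k_0}c_kZ^{k/q}$, with integers $k_0$ and $q\geq1$. The Newton--Puiseux theorem states that the Puiseux series over an algebraically closed field of characteristic zero form an algebraically closed field \cite[Ch.~IV, \S3]{Wal50}. Applying it $r$ times, starting from $\mathbb C$, gives an algebraically closed field $\PP_r$ whose elements are formal sums
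$$\sum_{\ba\in\mathbb Q^r}c_{\ba}Z^{\ba},\qquad c_{\ba}\in\mathbb C,\quad Z^{\ba}=Z_1^{a_1}\cdots Z_r^{a_r}.$$
They are multiplied term by term, and only finitely many terms contribute to each coefficient of a product. The termwise operators $D_j=Z_j\,\partial/\partial Z_j$ send $Z^{\ba}$ to $a_jZ^{\ba}$ and obey the product rule.

\head{Lemma 3} Let $\EE$ be a countable subfield of $\RR$. Only countably many $\by\in\RR^n$ have all their coordinates in the field $\EE(e^{y_1},\ldots,e^{y_n})$.

\head{Proof} Take such a $\by$ and let $\LL=\EE(e^{y_1},\ldots,e^{y_n})$. After renumbering, $e^{y_1},\ldots,e^{y_r}$ are algebraically independent over $\EE$ and $\LL$ is algebraic over $\LL_0=\EE(e^{y_1},\ldots,e^{y_r})$. Only countably many real numbers are algebraic over $\LL_0$. So it suffices to show that there are only countably many possibilities for $(y_1,\ldots,y_r)$, and we may assume that $r\geq1$.

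For $i\leq r$, clear the denominators in the minimal polynomial of $y_i$ over $\LL_0$. This gives $P_i\in\EE[Z_1,\ldots,Z_r,Y]$ with $P_i=0$ and $\partial P_i/\partial Y\neq0$ at $(e^{y_1},\ldots,e^{y_r},y_i)$. Thus $(y_1,\ldots,y_r)$ solves the square system
\begin{equation}\label{system}
P_i(e^{\eta_1},\ldots,e^{\eta_r},\eta_i)=0,\qquad i=1,\ldots,r,
\end{equation}
and the Jacobian matrix $M$ at this solution has the entries
$$M_{ij}=\Big(\delta_{ij}\frac{\partial P_i}{\partial Y}+Z_j\frac{\partial P_i}{\partial Z_j}\Big)(e^{y_1},\ldots,e^{y_r},y_i)\in\LL.$$
There are countably many systems of the form \eqref{system}. Each has countably many solutions with a nonsingular Jacobian, because such solutions are isolated. It therefore remains to prove that $\det M\neq0$.

By algebraic independence, there is an embedding $\LL_0\to\PP_r$ that fixes $\EE$ and sends $e^{y_j}$ to $Z_j$ for $j\leq r$. Since $\PP_r$ is algebraically closed, it extends to an embedding $\sigma:\LL\to\PP_r$. Put $g_i=\sigma(y_i)=\sum_{\ba}c_{i,\ba}Z^{\ba}$. Applying $D_j$ to the identity $P_i(Z,g_i)=0$ gives
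$$Z_j\frac{\partial P_i}{\partial Z_j}(Z,g_i)=-b_iD_jg_i,\qquad\text{where }b_i=\frac{\partial P_i}{\partial Y}(Z,g_i)\neq0.$$
Hence $\sigma(M_{ij})=b_i(\delta_{ij}-D_jg_i)$, and it suffices to show that
\begin{equation}\label{ct}
\det(\delta_{ij}-D_jg_i)\quad\text{has constant term }1.
\end{equation}
The $i$th row of this matrix is $\mathbf e_i-\sum_{\ba}c_{i,\ba}Z^{\ba}\,\ba$, where $\mathbf e_i$ is the $i$th unit vector. Expand the determinant linearly in each row. Choosing $\mathbf e_i$ in every row gives $1$. Any other term chooses exponent vectors $\ba^{(1)},\ldots,\ba^{(k)}$ in some $k\geq1$ rows. It is a scalar multiple of $Z^{\ba^{(1)}+\cdots+\ba^{(k)}}$ times a numerical determinant that has these vectors among its rows. If the monomial is constant, these rows sum to zero and the determinant vanishes. This proves \eqref{ct}. Q.E.D.

\head{Remark 1} The statement of Lemma 3 is not new: it follows from Kirby's weak Schanuel property \cite{Kir10}, which is derived from Ax's theorem. Counting nonsingular solutions of exponential systems is a standard device in that subject, and \eqref{ct} is a form of Jacobi's observation that a Jacobian determinant has no residue (see \cite{Xin05}). Residues also occur in Ax's own proof. The contribution here is that \eqref{ct} alone suffices in this special case.

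\head{Lemma 4} For every valid $A$, the set $S_A$ is countable.

\head{Proof} Let $\EE$ be the field generated by $\gamma$, $\lambda$, $p$ and the coordinates of the data points. Given $(\bu,\bt)\in S_A$, let $\by$ list the numbers $\ln u_i$ and $(p-1)\ln u_i$, $i\in A$. Their exponentials generate the field $\LL=\EE(u_i,u_i^{p-1}:i\in A)$. The coordinates of $\bt=G(\bu)$ lie in $\LL$, and hence so does
$$\ln u_i=-\big(\|\bx_i-\bt\|^2+\lambda pu_i^{p-1}\big)/\gamma,\qquad i\in A.$$
Thus all coordinates of $\by$ lie in $\LL$. Since $\by$ determines $(\bu,\bt)$, Lemma 3 completes the proof. Q.E.D.

\subsection{Proof of item (C)}
We use the classical observation that a bounded sequence with vanishing steps has either one limit point or a continuum of them \cite{Ost66}.

\head{Lemma 5} The sequence $\bt^{(t)}$ converges to a point $\bt^*$. Moreover, $(F_A(\bt^*),\bt^*)\in S_A$ for every $A$ that occurs infinitely often among the $A_t$.

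\head{Proof} Suppose that $\bt^{(t)}\to\bt^*$ along a subsequence on which $A_t=A$. Then $\bt^*\in I_A$, and $\bt^{(t+1)}=G(F_A(\bt^{(t)}))$ on this subsequence. The map $G\circ F_A$ is continuous on $I_A$ and the steps tend to zero, so $\bt^*=G(F_A(\bt^*))$. In other words, $(F_A(\bt^*),\bt^*)\in S_A$.

There are finitely many sets $A$, so every limit point arises in this way. By Lemma 4, the limit points are countable. Suppose that some coordinate of $\bt^{(t)}$ had distinct lower and upper limits. Since the steps tend to zero, every number between the two would be a limit point of that coordinate. By boundedness, it would be a coordinate of a limit point of $\bt^{(t)}$, contradicting countability. Q.E.D.

\subsection{Proof of item (D)}
Since $F$ is discontinuous, Lemma 5 does not yet give the convergence of $\bu^{(t)}$. We must exclude that points at distance exactly $R$ from $\bt^*$ enter and leave the active set forever.

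\head{Lemma 6} Only one set occurs infinitely often among the $A_t$.

\head{Proof} Let $A$ and $B$ both occur infinitely often, with $|A|\geq|B|$, and place the origin at $\bt^*$. If $i$ belongs to exactly one of the two sets, then $\|\bx_i\|\leq R$ and $\|\bx_i\|\geq R$, so $\|\bx_i\|=R$ and $w(\|\bx_i\|^2)=u^{min}$. By Lemma 5, the sum of the vectors $w(\|\bx_i\|^2)\bx_i$ vanishes both over $A$ and over $B$. Subtracting gives $\sum_{A\setminus B}\bx_i=\sum_{B\setminus A}\bx_i$. Expanding the squares, we obtain for every $\bt$
\begin{equation}
\sum_{i\in A\setminus B}\big(\|\bx_i-\bt\|^2-R^2\big)-\sum_{i\in B\setminus A}\big(\|\bx_i-\bt\|^2-R^2\big)=(|A|-|B|)\,\|\bt\|^2.
\end{equation}
Take $\bt=\bt^{(t)}$ at a time when $A_t=A$. The terms of the first sum are nonpositive, those of the second sum are positive, and the right side is nonnegative. Hence $B\subseteq A$ and the right side is zero. So either $B=A$ or $\bt^{(t)}=\bt^*$. In the latter case $\bt^{(t+1)}=G(F_A(\bt^*))=\bt^*$, the representative never moves again, and once more $B=A$. Q.E.D.

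\medskip
The four items combine into the convergence theorem.

\head{Theorem 1} For every data set and every starting point that satisfies Assumption 1, there is a valid set $A$ such that $A_t=A$ for all large $t$ and the SPCM sequence $(\bu^{(t)},\bt^{(t)})$ converges to a point $(\bu^*,\bt^*)\in S_A$. The limit satisfies $\|\bx_i-\bt^*\|\geq R$ for all $i\notin A$. It is a fixed point of $T$ if and only if
\begin{equation}\label{proviso}
\|\bx_i-\bt^*\|>R\qquad\text{for all }i\notin A.
\end{equation}

\head{Proof} By Lemmas 5 and 6, $\bt^{(t)}\to\bt^*$ and eventually $A_t=A$. Then $\bu^{(t+1)}=F_A(\bt^{(t)})$ converges to $\bu^*=F_A(\bt^*)$, and $(\bu^*,\bt^*)\in S_A$. For $i\notin A$, the inequality $\|\bx_i-\bt^{(t)}\|>R$ gives $\|\bx_i-\bt^*\|\geq R$ in the limit. Finally, the limit is fixed by $T$ exactly when $F(\bt^*)=F_A(\bt^*)$, which is condition \eqref{proviso}. Q.E.D.

\head{Remark 2} Condition \eqref{proviso} is the proviso of \cite[Theorem~2]{KXR15}, so Theorem 1 contains that result. The proviso is not needed for convergence, and it does not always hold (Proposition A2).

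\head{Remark 3} In \cite[Lemma~7]{KXR15}, the points of $S_A$ are claimed to be strict local minima of $J$. The argument there evaluates the quadratic form of the Hessian only on position vectors close to the stationary point, whereas positive definiteness concerns all directions. Proposition A1 shows that the claim fails.

\section{On the convergence of the PCM$_2$ algorithm}

PCM$_2$ corresponds to $\lambda=0$, $R=\infty$ and $w(d)=e^{-d/\gamma}$. All data points are then active at all times. The argument above gives the convergence statement of \cite[Theorem~3]{KXR15}, and with it an elementary proof that the Gaussian mean shift converges.

\head{Theorem 2} For every data set and every starting point, the PCM$_2$ sequence converges to a fixed point of its operator, which is a stationary point of $J_{PCM_2}$.

\head{Proof} The function $h_d$ is now convex and stationary at $w(d)$, which replaces Lemma 1. In the proof of Lemma 2, replace $u^{min}$ by $e^{-\Delta^2/\gamma}$, where $\Delta$ is the diameter of $X\cup\{\bt^{(0)}\}$. Lemmas 3--5 are unchanged, with $A=\{1,\ldots,N\}$. Thus $\bt^{(t)}\to\bt^*=G(F(\bt^*))$, and $\bu^{(t)}\to F(\bt^*)$ because $F$ is continuous. Q.E.D.

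\section{Conclusion}
The representatives of SPCM and PCM$_2$ converge because their steps tend to zero and their possible limit points are countable. Countability comes down to the fact that a determinant vanishes when some of its rows sum to zero. For SPCM, the active set also settles after finitely many iterations, so the degrees of compatibility converge too. The argument does not give the rates that the {\L}ojasiewicz inequality provides in the smooth case, nor the finiteness of the solution sets; the convergence theorem requires neither.

\appendix
Both examples use the following bounds, valid for $\lambda>0$. They follow from $w'(d)=-1/f_d'(w(d))$ and eq.~\eqref{slope}:
\begin{equation}\label{logw}
\frac1\gamma<-\frac{w'(d)}{w(d)}\leq\frac1{(1-p)\gamma},\qquad 0<d<R^2.
\end{equation}

\head{Proposition A1} Let $l=m=1$ and $X=\{\pm1,\pm\sqrt3\}$, and use the initialization of Section II-A with its default values. Then neither the limit of SPCM nor that of PCM$_2$ is a local minimum of the corresponding cost function. In the case of SPCM, condition \eqref{proviso} holds.

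\head{Proof} With one cluster, all FCM memberships equal $1$, so $\theta^{(0)}=0$ and $\gamma=2$. For SPCM, eqs.~\eqref{lambda} and \eqref{R} give $R^2=4(1-\ln1.8)\in(1,3)$. Hence, for $\theta$ near $0$, the active points are exactly $\pm1$. By symmetry, both algorithms have the limit $(F(0),0)$, and \eqref{proviso} holds for SPCM.

Put $\phi(\theta)=J(F(\theta),\theta)$. Near $0$, the map $F$ is smooth and the derivatives of $J$ with respect to the active weights vanish at $(F(\theta),\theta)$. Therefore $\phi'(\theta)=2\sum_{i\in A}w((x_i-\theta)^2)(\theta-x_i)$, which gives $\phi'(0)=0$ and
$$\phi''(0)=\sum_{i\in A}\big[2w(x_i^2)+4x_i^2w'(x_i^2)\big].$$
For SPCM this equals $4w(1)+8w'(1)$, which is negative by \eqref{logw}. For PCM$_2$ it equals $-8e^{-3/2}$. In both cases, the limit is a strict local maximum of $J$ along the curve $(F(\theta),\theta)$. Q.E.D.

\head{Proposition A2} For any $\gamma,\lambda>0$ and $p\in(0,1)$ with $R^2>0$, there are a data set and a starting point in its convex hull for which the limit of SPCM violates \eqref{proviso}.

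\head{Proof} Choose $b>0$ with $2b<R$ and $4b^2\leq(1-p)\gamma$. Let $X=\{-R,-b,b\}$ and $\theta^{(0)}=b$. At any $\theta\in(0,b]$, the active points are exactly $\pm b$. The next iterate is $b\tanh(s/2)$, where $s=\ln w((b-\theta)^2)-\ln w((b+\theta)^2)$. By \eqref{logw}, $0<s\leq4b\theta/((1-p)\gamma)$, so the next iterate lies in $(0,\theta/2]$. Thus $\theta^{(t)}\to0$. The point $-R$ is never active, and its distance from the limit is exactly $R$. Q.E.D.

\begin{thebibliography}{99}
\bibitem{KK96} R.~Krishnapuram and J.~M. Keller, ``The possibilistic c-means algorithm: insights and recommendations,'' \emph{IEEE Trans. Fuzzy Syst.}, vol.~4, pp.~385--393, 1996.

\bibitem{XKR16} S.~D. Xenaki, K.~D. Koutroumbas, and A.~A. Rontogiannis, ``Sparsity-aware possibilistic clustering algorithms,'' \emph{IEEE Trans. Fuzzy Syst.}, vol.~24, 2016; arXiv:1510.04493.

\bibitem{ZCY13} J.~Zhou, L.~Cao, and N.~Yang, ``On the convergence of some possibilistic clustering algorithms,'' \emph{Fuzzy Optim. Decis. Mak.}, vol.~12, pp.~415--432, 2013.

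\bibitem{YT20} R.~Yamasaki and T.~Tanaka, ``Properties of mean shift,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~42, pp.~2273--2286, 2020.

\bibitem{YT24} R.~Yamasaki and T.~Tanaka, ``Convergence analysis of mean shift,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~46, 2024; arXiv:2305.08463.

\bibitem{LHW07} X.~Li, Z.~Hu, and F.~Wu, ``A note on the convergence of the mean shift,'' \emph{Pattern Recognit.}, vol.~40, pp.~1756--1762, 2007.

\bibitem{Wang26} H.~Wang, ``On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE,'' arXiv:2608.16675, 2026.

\bibitem{AR26} C.~Am\'endola and J.~I. Rodriguez, ``A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite,'' arXiv:2608.28558, 2026.

\bibitem{Oku26} A.~Okuno, ``Unconditional finiteness of the number of critical points of Gaussian mixture densities,'' arXiv:2608.30334, 2026.

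\bibitem{Ax71} J.~Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol.~93, pp.~252--268, 1971.

\bibitem{KXR15} K.~D. Koutroumbas, S.~D. Xenaki, and A.~A. Rontogiannis, ``On the convergence of the sparse possibilistic c-means algorithm,'' arXiv:1508.01057, 2015.

\bibitem{CM02} D.~Comaniciu and P.~Meer, ``Mean shift: a robust approach toward feature space analysis,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~24, pp.~603--619, 2002.

\bibitem{Wal50} R.~J. Walker, \emph{Algebraic Curves}. Princeton University Press, 1950.

\bibitem{Kir10} J.~Kirby, ``Exponential algebraicity in exponential fields,'' \emph{Bull. London Math. Soc.}, vol.~42, pp.~879--890, 2010.

\bibitem{Xin05} G.~Xin, ``A residue theorem for Malcev--Neumann series,'' \emph{Adv. Appl. Math.}, vol.~35, pp.~271--293, 2005.

\bibitem{Ost66} A.~M. Ostrowski, \emph{Solution of Equations and Systems of Equations}, 2nd~ed. Academic Press, 1966.
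\end{thebibliography}

\end{document}
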